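# The Cost of Following Signals in Risk-Averse Sensor Planning

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks how well mobile sensors can hedge between sources of uncertain value when they share a softmax policy that scores each move by the signal at its destination. We consider static, separated sources inside a fixed grid, with unobserved rewards drawn once per mission. We assume that the Conditional Value-at-Risk (CVaR) has a positive, nondegenerate optimum that uses every source, and we determine the smallest loss of CVaR over $K$ steps as $K\to\infty$. With one isotropic Gaussian signal of width $\sigma$ per source and sufficiently distant sources, the loss has order $K^\rho$, where $\rho$ tends to $2/(3-e^{-1/(2\sigma^2)})$ as the separation grows. With arbitrary signals, it is asymptotic to an explicit multiple of $K^{3/5}$ that does not depend on the source positions. General reversible policies attain order $K^{1/2}$, with a constant given by a minimum-cost flow.**

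## I. Introduction

In this paper, we study the policies used by Ma, Dentcheva and Zavlanos [1] for risk-averse sensor planning. A robot on a grid either stays or moves to an adjacent cell, with probabilities given by a softmax of the weighted source signals at the possible destinations. The robots agree on the weights by consensus. The parameterization follows the risk-neutral method in [2], and [1] combines it with the CVaR policy gradient of [3]. The analysis in [1] concerns the convergence of the weights. Here we ask how good the best weights are.

The question matters when the uncertainty about a source persists throughout a mission. A risk-neutral robot can climb to the source with the largest mean and remain there. A risk-averse robot should divide its time among the sources. Without a clock, it must switch often for this division to be reliable, and every switch costs travel time. Under the assumptions of Section II, we resolve this trade-off for a fixed team and a long horizon $K$. For well-separated isotropic Gaussian signals, the exponent of the loss approaches a value between $2/3$ and $1$ that increases with the signal width. Additional signals can reduce the exponent to $3/5$ and no further. The obstruction is an identity of the softmax rule: a robot can cross an edge frequently only if it also waits frequently at the endpoints. Reversible policies that are free of this identity attain the exponent $1/2$.

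CVaR-optimal policies are known to require memory in general [4]. The closest results to ours concern objectives evaluated on finitely many trajectories. Mutti et al. [5] show that these differ from objectives of the expected occupancy, and question the sufficiency of stationary policies. Santos et al. [6] bound the difference from below by occupancy variances for a fixed policy, and show that it vanishes in unichain average-reward models. We obtain the rate at which the loss per step vanishes after optimization over a policy class, including two exact constants. The design of reversible chains is also studied in robotic surveillance [7], and our last theorem leads to a variant of the resistance allocation problem in [8]. The proofs use electrical networks [9] and two ideas from metastability, namely the trace chain [10] and the critical barrier height [11]. We are not aware of earlier results giving either softmax exponent.

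## II. Problem Formulation

Let the workspace $\mathcal X$ be a finite rectangle in $\mathbb Z^2$, with distances measured in grid steps. An edge is an unordered pair of adjacent cells, and $x\simeq y$ means that $x$ and $y$ are equal or adjacent. There are $M\ge2$ static sources, located at $\mathcal S=\{m^1,\dots,m^M\}$.

*Assumption 1:* The sources are at pairwise distance at least $6$, and $\mathcal X$ contains all lattice points within distance $2$ of a source.

Given signals $s^j:\mathcal X\to\mathbb R$, the policy in [1] has transition probabilities

$$P(x,y)=\frac{e^{V(y)}}{\sum_{y'\simeq x}e^{V(y')}}\quad (y\simeq x),\qquad V=\sum_j\theta_js^j. \tag{1}$$

We call $V$ the *field*. More generally, a *reversible policy* is an irreducible chain $P(x,y)=c(x,y)/\pi(x)$, where the conductances $c(x,y)=c(y,x)\ge0$ vanish unless $x\simeq y$, and $\pi(x)=\sum_yc(x,y)$. Policy (1) is the case $c(x,y)\propto e^{V(x)+V(y)}$.

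A team of $N\ge1$ robots starts at a cell $x_0$, and the robots run the same policy independently. A robot earns $v^j$ for each step at $m^j$ and nothing elsewhere. The integrable random vector $v=(v^1,\dots,v^M)$ is drawn once and is independent of the motion.

For one robot with positions $X_0,X_1,\dots$, let $L_j$ count the times $k<K$ with $X_k=m^j$. Then $D=K-\sum_jL_j$ is its time away from the sources. Let $\Lambda$ be the average of the vectors $L/K$ over the team. The reward per robot is $Z=K\Lambda\cdot v$, and its CVaR at level $\beta\in(0,1)$ is [12]

$$\phi_\beta(Z)=\max_t\big\{t-\beta^{-1}\mathbb E(t-Z)_+\big\}.$$

The case $N=1$ is the single-trajectory objective of [1]. With $\Delta$ denoting the probability simplex in $\mathbb R^M$, define

$$H(t,q)=t-\beta^{-1}\mathbb E(t-q\cdot v)_+,\qquad \phi^*=\max_{t\in\mathbb R,\ q\in\Delta}H(t,q).$$

The *regret* of a policy is $R=K\phi^*-\phi_\beta(Z)$.

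*Assumption 2:* We have $\phi^*>0$, and the maximum is attained at a point $(t^*,q^*)$ with all $q_j^*>0$. Near this point $H$ is twice continuously differentiable, and its Hessian at this point is negative definite on $\{(t,\xi):\sum_j\xi_j=0\}$.

Section V gives an example. We use the notation

$$B=-\nabla_q^2H(t^*,q^*),\qquad z_j(p)=p_j(e_j-p),\qquad \gamma_j=z_j(q^*)^\top Bz_j(q^*),$$

where $e_j$ is the $j$-th unit vector. The matrix $B$ is positive semidefinite and is positive definite on vectors with zero sum, so $\gamma_j>0$.

Assumptions 1 and 2 hold throughout. Unless stated otherwise, limits are taken as $K\to\infty$, with the policy allowed to depend on $K$ and all other data fixed. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$.

## III. Regret of Reversible Policies

We first separate the regret into a cost of travel and a cost of fluctuation. Let $\Psi(t,q)=\phi^*\sum_jq_j-H(t,q)$ for $q\in\mathbb R_+^M$.

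*Lemma 1:* The function $\Psi$ is nonnegative, convex and Lipschitz, it vanishes with its gradient at $(t^*,q^*)$, and

$$R=\phi^*\,\mathbb ED+K\min_t\mathbb E\Psi(t,\Lambda). \tag{2}$$

There is a constant $C$ such that, for $q\in\Delta$ and $\delta=|(t-t^*,q-q^*)|$,

$$\Psi(t,q)\ge C^{-1}\min(\delta^2,\delta),\qquad \Psi(t^*,q)\le C|q-q^*|^2. \tag{3}$$

*Proof:* The function $H$ is concave, Lipschitz and positively homogeneous. Hence $\Psi\ge0$, and $(t^*,q^*)$ is an interior zero of $\Psi$. Independence gives $\phi_\beta(Z)=K\max_t\mathbb EH(t,\Lambda)$, which is (2). Near $(t^*,q^*)$, both bounds in (3) follow from Assumption 2. The first extends by convexity along rays, and the second by compactness. ∎

Thus $R\ge0$. A robot with a clock can visit the sources in turn so that $L=Kq^*+O(1)$, and then $R=O(1)$.

### A. Occupation Times

Normalize the conductances so that $\pi(\mathcal S)=1$, and set $p_j=\pi(m^j)$. Let $\ell(x)$ be the expected number of times $k<K$ with $X_k=x$, and let $u(x)=\ell(x)/\pi(x)$. The expected number of transitions from $x$ to $y$ at these times is

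$$F(x,y)=u(x)c(x,y).$$

*Lemma 2:* For any finite reversible chain and any initial distribution,

$$|F(x,y)-F(y,x)|=c(x,y)\,|u(x)-u(y)|\le1. \tag{4}$$

If the chain starts at $x_0$, then $u(x)\le u(x_0)$ for all $x$.

*Proof:* Suppose that $u(x)>u(y)$, and let $W=\{x':u(x')\ge u(x)\}$. The number of exits from $W$ exceeds the number of entrances by at most one. The expectation of this difference is the sum of $c(x',y')(u(x')-u(y'))$ over $x'\in W$ and $y'\notin W$. All terms are nonnegative, which proves (4).

By reversibility, $u(x)=\sum_{k<K}P^k(x,x_0)/\pi(x_0)$. The strong Markov property at the first visit to $x_0$ bounds this by $u(x_0)$. ∎

Continue the chain indefinitely and record the source index at each visit to $\mathcal S$. This gives the *trace chain* $Y_0,Y_1,\dots$, whose kernel $Q$ is reversible with respect to $p$. Let $\tilde L_j$ count the indices $k<K$ with $Y_k=j$, and let $\tilde\Lambda$ be the team average of $\tilde L/K$. Then

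$$L\le\tilde L,\qquad |\tilde L-L|_1=D. \tag{5}$$

Let $\lambda_1\le\dots\le\lambda_{M-1}$ be the nonzero eigenvalues of $I-Q$, with eigenfunctions $f_r$ orthonormal in $L^2(p)$. Define

$$T=\frac1{\lambda_1},\qquad w_r=\big(p_jf_r(j)\big)_j,\qquad \Sigma=\sum_r\frac{w_rw_r^\top}{\lambda_r},\qquad \mathcal E=\operatorname{tr}(B\Sigma).$$

A *$p$-flow* assigns a vector $I_e\in\mathbb R^M$ to each oriented edge, antisymmetrically, with net outflow $B^{1/2}z_j(p)$ at $m^j$ and zero net outflow elsewhere. Let $c_*$ be the largest number such that the edges of conductance at least $c_*$ connect all the sources.

*Lemma 3:* We have

$$\mathcal E=\min_{p\text{-flows}}\ \sum_e\frac{|I_e|^2}{c_e}, \tag{6}$$

where edges of zero conductance carry no flow. If $p\to q^*$, then $\mathcal E\asymp T\asymp1/c_*$.

*Proof:* For $\xi\in\mathbb R^M$, expansion in eigenfunctions gives

$$\xi^\top\Sigma\xi=\max_f\Big\{2\sum_j\big(\xi\cdot z_j(p)\big)f(j)-\langle f,(I-Q)f\rangle_p\Big\}.$$

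The last inner product is the energy $\sum_{\{x,y\}}c(x,y)(f(x)-f(y))^2$ of the harmonic extension of $f$ to $\mathcal X$. This extension minimizes the energy among all extensions. By Thomson's principle [9], $\xi^\top\Sigma\xi$ is therefore the least energy of a scalar flow with outflows $\xi\cdot z_j(p)$. Summing over the rows $\xi$ of $B^{1/2}$ proves (6).

Now let $p\to q^*$. Each $w_r$ has zero sum and $|w_r|\asymp1$, so $\mathcal E\asymp T$. Routing a flow along edges of conductance at least $c_*$ gives $\mathcal E=O(1/c_*)$.

For the converse, consider the component of $m^1$ formed by edges of conductance greater than $c_*$. It contains a proper subset $J$ of the sources. The flow across its boundary is $B^{1/2}\sum_{j\in J}z_j(p)$, whose norm is bounded away from zero. Every boundary edge has conductance at most $c_*$, so $1/c_*=O(\mathcal E)$. ∎

We call a sequence of reversible policies *regular* if $p\to q^*$, $P(m^j,m^j)\to1$ for all $j$, and $T=o(K)$.

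*Lemma 4:* For a regular sequence and any starting cell,

$$\mathbb E\frac{\tilde L}K=p+O\Big(\frac TK\Big),\qquad \operatorname{Cov}\frac{\tilde L}K=\frac{2\Sigma}K+o\Big(\frac TK\Big),\qquad \mathbb E\Big|\frac{\tilde L}K-p\Big|^4=O\Big(\frac{T^2}{K^2}\Big).$$

*Proof:* Since $Q(j,j)\ge P(m^j,m^j)\to1$, all $\lambda_r$ tend to zero and $T\to\infty$. Write $\tilde L=Kp+\sum_r\zeta_rw_r$, where $\zeta_r=\sum_{k<K}f_r(Y_k)$. The eigenfunctions are bounded, so $\mathbb E\zeta_r=O(T)$. For $k\le l$,

$$\mathbb E f_r(Y_k)f_{r'}(Y_l)=(1-\lambda_{r'})^{l-k}\Big(\mathbf 1_{r=r'}+O\big((1-1/T)^k\big)\Big).$$

Summation gives $\mathbb E\zeta_r\zeta_{r'}=\mathbf 1_{r=r'}\,2K/\lambda_r+O(K+T^2)$. As $K+T^2=o(KT)$, the first two claims follow.

For the third claim we use [13]. For a stationary, ergodic, reversible finite chain with second largest eigenvalue $\lambda\ge0$, the $K$-step average of a $[0,1]$-valued function exceeds its mean by $\epsilon$ with probability at most $\exp(-2K\epsilon^2\frac{1-\lambda}{1+\lambda})$. Consequently, from any initial distribution,

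$$\Pr\big(|\tilde L_j/K-p_j|\ge\epsilon\big)\le\frac{2e^{-K\epsilon^2/T}}{\min_ip_i}.$$

Integrating this bound gives the fourth moment. ∎

The next lemma shows that a good policy must be regular. In particular, it cannot rely on a transient tour of the sources.

*Lemma 5:* If $R=o(K)$, then the sequence is regular, and $\ell(m^j)\sim q_j^*K$ and $u(m^j)\sim K$ for all $j$. The minimizers $t$ in (2) tend to $t^*$.

*Proof:* By (2), $\mathbb ED=o(K)$. By (2), (3) and (5), $t\to t^*$ and $\tilde\Lambda\to q^*$ in mean square. Since $\tilde\Lambda$ averages $N$ independent copies of $\tilde L/K$, both $\tilde L/K$ and $L/K$ tend to $q^*$ in mean square. Sources are not adjacent, so

$$\ell(m^j)\big(1-P(m^j,m^j)\big)\le\mathbb ED+1. \tag{7}$$

Hence $P(m^j,m^j)\to1$.

Choose $j_0$ with $\Pr(Y_0=j_0)\ge1/M$. For a proper subset $J\ni j_0$ of the source indices, let $\alpha_J=\max_{i\in J}Q(i,J^c)$. The vector $\tilde L$ has a zero coordinate with probability at least $(1-\alpha_J)^K/M$. This probability tends to zero, so $K\alpha_J\to\infty$ uniformly in $J$. Enlarging $J$ one index at a time yields a spanning tree whose directed edges $(i,j)$ satisfy $KQ(i,j)\ge\omega_K$, where $\omega_K\to\infty$.

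Apply (4) to the trace chain. Along each tree edge, the expected count $\mathbb E\tilde L_i\,Q(i,j)$ diverges, so its ratio to the reverse count tends to one. The numbers $\mathbb E\tilde L_j/p_j$ are therefore asymptotically equal. It follows that $p\to q^*$ and $u(m^j)\sim K$.

Finally, the tree edges have conductances $p_iQ(i,j)$ of order at least $\omega_K/K$. Summing differences along the tree gives $\operatorname{Var}_pf\le O(K/\omega_K)\langle f,(I-Q)f\rangle_p$. Thus $T=o(K)$. ∎

### B. A Regret Formula

*Proposition 1:* Consider a sequence of reversible policies.

(a) If $R=o(K)$, then $R\ge(1-o(1))\big(\phi^*\mathbb ED+\mathcal E/N\big)$.

(b) If the sequence is regular, then $R=O\big(\mathbb ED+\mathcal E+K|p-q^*|^2\big)$.

(c) Suppose that the sequence is regular, $K|p-q^*|^2=o(\mathcal E)$, $\pi(\mathcal X\setminus\mathcal S)\to0$, and $Kc_e\to\infty$ for every edge. Then

$$R\le(1+o(1))\big(\phi^*K\pi(\mathcal X\setminus\mathcal S)+\mathcal E/N\big).$$

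*Proof:* (a) Let $t$ minimize (2), and put $\bar q=\mathbb E\tilde\Lambda$ and $\delta=\tilde\Lambda-\bar q$. Lemma 5 gives regularity and $(t,\bar q)\to(t^*,q^*)$. Fix $\epsilon>0$. Choose $\epsilon'>0$ so that, within distance $2\epsilon'$ of $(t^*,q^*)$, we have $|\nabla\Psi|\le\epsilon$ and $\|\nabla_q^2\Psi-B\|\le\epsilon$.

By Lemma 4, the event $A=\{|\delta|\le\epsilon'\}$ fails with probability $O(T^2/K^2)=o(T/K)$. For large $K$, convexity and Taylor's theorem give

$$\Psi(t,\tilde\Lambda)\ge\nabla_q\Psi(t,\bar q)\cdot\delta+\tfrac12\big(\delta^\top B\delta-\epsilon|\delta|^2\big)\mathbf 1_A,$$

$$\Psi(t,\Lambda)\ge\Psi(t,\tilde\Lambda)-\epsilon|\tilde\Lambda-\Lambda|_1-O(1)\mathbf 1_{A^c}.$$

Since $\mathbb E\delta=0$ and $\operatorname{Cov}\delta=2\Sigma/(NK)+o(T/K)$, we obtain

$$K\,\mathbb E\Psi(t,\Lambda)\ge\mathcal E/N-O(\epsilon)T-\epsilon\,\mathbb ED-o(T).$$

The claim follows from (2), because $T\asymp\mathcal E$ and $\epsilon$ is arbitrary.

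(b) By Lemma 1, $\Psi(t^*,\Lambda)=O(|\tilde\Lambda-q^*|^2+|\tilde\Lambda-\Lambda|_1)$. Take expectations, and use (5) and Lemma 4.

(c) By (4) and Lemma 4, for every cell $x$ and every starting cell,

$$u(x)\le u(m^1)+o(K)\le(1+o(1))K.$$

Hence $\mathbb ED\le\bar D$ from every starting cell, where $\bar D=(1+o(1))K\pi(\mathcal X\setminus\mathcal S)$. The Markov property gives $\mathbb ED^2\le2\bar D^2=o(K\bar D)$. For any $\epsilon>0$ and $\xi=\Lambda-q^*$, Taylor's theorem and compactness give

$$\Psi(t^*,\Lambda)\le\tfrac12\xi^\top B\xi+\epsilon|\xi|^2+C_\epsilon|\xi|^4.$$

Write $\xi=(\tilde\Lambda-p)+(p-q^*)+(\Lambda-\tilde\Lambda)$. The last two terms are bounded and have mean square $o((T+\bar D)/K)$. By Lemma 4 and the Cauchy–Schwarz inequality,

$$K\,\mathbb E\Psi(t^*,\Lambda)\le\mathcal E/N+O(\epsilon)T+o(T+\bar D).$$

Substitution in (2) completes the proof. ∎

## IV. Optimal Signal-Following Policies

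### A. One Signal per Source

We begin with the $M$-parameter class of [1]. Suppose that the matrix $[s^j(m^i)]$ is invertible, and let $U$ be the unique linear combination of the signals that equals $1$ at every source. Define the *height* of an edge $\{x,y\}$ as $2-U(x)-U(y)$. Let

$$a=1-\max_{x\notin\mathcal S}U(x),$$

and let $b$ be the least number such that the edges of height at most $b$ connect all the sources.

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $[s^j(m^i)]$ be invertible. Suppose that $a>0$ and that the maximum defining $a$ is attained next to a source. Suppose also that $x_0$ is a source or is joined to one by edges of height at most $a+b$. Then

$$\inf_{\theta\in\mathbb R^M}R\asymp K^{b/(a+b)}.$$

*Proof:* If $V(m^j)=\tau+O(1)$ for all $j$, invertibility gives $V=\tau U+O(1)$ on $\mathcal X$. If also $\tau\to\infty$, the normalized conductances satisfy

$$c(x,y)\asymp e^{-\tau(2-U(x)-U(y))}\quad(x\simeq y),\qquad c_*\asymp e^{-\tau b}. \tag{8}$$

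For the upper bound, take $e^{\tau(a+b)}=K$ and choose $\theta$ so that $V(m^j)=\tau+\frac12\log q_j^*$. Then $|p-q^*|$, $1-P(m^j,m^j)$ and $\pi(\mathcal X\setminus\mathcal S)$ are all $O(e^{-\tau a})$. Lemma 3 gives $T\asymp\mathcal E\asymp e^{\tau b}=o(K)$, so the sequence is regular.

At a source we have $u\le K/\min_jp_j$. Applying Lemma 2 along the assumed path gives $u(x)\le u(x_0)=O(K)$ for all $x$. Thus $\mathbb ED=O(Ke^{-\tau a})$, and Proposition 1(b) yields $R=O(K^{b/(a+b)})$.

For the lower bound, take parameters whose regret is within one of the infimum. By Lemma 5, $p\to q^*$ and $P(m^j,m^j)\to1$, so $c(m^j,m^j)\to q_j^*$. Hence $V(m^j)=\tau+O(1)$ with $\tau=V(m^1)$.

Let $x$ be a neighbor of a source $m^j$ with $U(x)=1-a$. Then $P(m^j,x)\asymp e^{-\tau a}$. This probability tends to zero, so $\tau\to\infty$. By (7), (8), Lemma 3 and Proposition 1(a),

$$Ke^{-\tau a}+e^{\tau b}=O(R+1).$$

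For every $\tau$, one of the two terms on the left is at least $K^{b/(a+b)}$. ∎

*Corollary 1:* Fix $M$ and $\sigma>0$, and let $s^j(x)$ be a positive multiple of $\exp(-|x-m^j|_2^2/(2\sigma^2))$. Under Assumptions 1 and 2, if the least distance $d$ between sources is sufficiently large in terms of $M$ and $\sigma$, then $\inf_\theta R\asymp K^\rho$ for every starting cell. The exponent $\rho$ depends on the layout, and

$$\rho\to\frac{2}{3-e^{-1/(2\sigma^2)}}\qquad\text{as }d\to\infty.$$

*Proof:* Scale each signal to have peak value one. As $d\to\infty$, the matrix $[s^j(m^i)]$ tends to the identity. Hence $U>0$ and $U=\max_js^j+o(1)$, uniformly over cells and layouts.

Next to a source, $U\to e^{-1/(2\sigma^2)}$, while at all other cells outside $\mathcal S$ we have $U\le e^{-1/\sigma^2}+o(1)$. The maximum defining $a$ is therefore attained next to a source, and $a\to1-e^{-1/(2\sigma^2)}$.

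All heights are below $2$. Every path between two sources contains an edge whose endpoints are at distance at least $d/2-1$ from all sources, so $b\to2$. For large $d$ we have $a+b>2$, and Theorem 1 applies to every $x_0$. ∎

A wide signal changes little between a source and its neighbors. Holding a robot at the source then requires a large weight, which makes the barrier between sources hard to cross.

*Remark 1:* With these signals, the loss requires both risk aversion and a shared parameter. As $\tau\to\infty$, the parameter $\theta=\tau e_j$ takes a robot to $m^j$ in a bounded number of steps and holds it there. The same class therefore loses only $O(1)$ in expected reward. If $Nq^*$ has integer entries, giving $Nq_j^*$ robots the parameter $\tau e_j$ also makes the CVaR regret $O(1)$.

### B. Arbitrary Signals

We next allow any number of signals of any shape, so that $V$ in (1) is arbitrary. This class is obtained, for example, by placing a Gaussian beacon of a common width at every cell, since the Gaussian kernel matrix is invertible.

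*Theorem 2:* Let Assumptions 1 and 2 hold. For every starting cell,

$$\inf_{V:\mathcal X\to\mathbb R}R\ \sim\ \frac53\,(\phi^*K)^{3/5}\sum_{j=1}^M\Big(\frac{9\gamma_j\sqrt{q_j^*}}{4N}\Big)^{2/5}. \tag{9}$$

*Proof:* The right side of (9) equals $\sum_j\min_{\eta>0}G_j(\eta)$, where

$$G_j(\eta)=\phi^*K\eta+\frac{3\gamma_j\sqrt{q_j^*}}{2N\eta^{3/2}}.$$

The minimizer is $\eta_j=\big(9\gamma_j\sqrt{q_j^*}/(4N\phi^*K)\big)^{2/5}$.

Call the four cells at distance one from a source its *inner ring*, and the eight cells at distance two its *outer ring*. An inner cell is adjacent to the source and to three outer cells. By parity and Assumption 1, no two outer cells are adjacent, even for different sources.

*Upper bound.* For each source, choose one inner cell as its *door*, and call the three outer neighbors of the door its *porch*. Define the field as follows.

| Cell | Value of $e^V$ |
|---|---|
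| source $m^j$ | $\sqrt{q_j^*}$ |
| door of $m^j$ | $2\eta_j/(3\sqrt{q_j^*})$ |
| each porch cell of $m^j$ | $\sqrt{\eta_j}/3$ |
| other inner cells | $K^{-1/2}$ |
| all remaining cells | $K^{-1/4}$ |

With $c(x,y)=e^{V(x)+V(y)}$, we have $\pi(m^j)=q_j^*+O(K^{-2/5})$, so normalization changes the conductances by a factor $1+o(1)$. The door has $\pi\sim2\eta_j/3$, and each porch cell has $\pi\sim\eta_j/9$. All other cells outside $\mathcal S$ have $\pi=O(K^{-9/20})=o(K^{-2/5})$. Therefore

$$\pi(\mathcal X\setminus\mathcal S)\sim\sum_j\eta_j. \tag{10}$$

Let $\mathcal X'$ be the workspace with the sources and inner rings removed. Each outer ring lies on a lattice cycle of cells at distance two or three from its source, and this cycle belongs to $\mathcal X'$. Paths can be rerouted along these cycles, so $\mathcal X'$ is connected. Its edges have conductance of order at least $K^{-1/2}$.

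Send $B^{1/2}z_j(p)$ from $m^j$ to its door, divide it equally among the porch cells, and complete the flow along fixed paths in $\mathcal X'$. The three edges from door to porch have equal conductances, with total asymptotic to $2\eta_j^{3/2}/(3\sqrt{q_j^*})$. All other edges contribute $O(K^{1/2})$ to (6). Hence

$$\mathcal E\le(1+o(1))\sum_j\frac{3\gamma_j\sqrt{q_j^*}}{2\eta_j^{3/2}}. \tag{11}$$

Here $c_*\asymp K^{-3/5}$, so the sequence is regular and $\mathcal E\asymp K^{3/5}$. Moreover, $K|p-q^*|^2=O(K^{1/5})$ and $\min_ec_e\asymp K^{-3/4}$. Proposition 1(c), together with (10) and (11), gives $R\le(1+o(1))\sum_jG_j(\eta_j)$.

*Lower bound.* Take fields whose regret is within one of the infimum, so that Lemma 5 applies. The product form of the conductances gives, for every edge,

$$F(x,y)F(y,x)=F(x,x)F(y,y). \tag{12}$$

Fix a source $m=m^j$, and let $\ell_1$ and $\ell_2$ be the expected times spent in its inner and outer rings. For an inner cell $x$ and an adjacent outer cell $y$, (4) and (12) imply

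$$\sqrt{F(x,x)F(m,m)}\le F(x,m)+1\le\ell(x)+1,$$

$$F(x,y)\le1+\sqrt{F(x,x)F(y,y)}\le1+\frac{(\ell(x)+1)\sqrt{\ell(y)}}{\sqrt{F(m,m)}}.$$

Let $\Phi_j$ be the sum of $F(x,y)$ over the twelve such pairs. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities,

$$\Phi_j\le12+\frac{(\ell_1+4)\sqrt{3\ell_2}}{\sqrt{F(m,m)}}\le12+\frac{2(\ell_1+\ell_2+4)^{3/2}}{3\sqrt{F(m,m)}}. \tag{13}$$

We now convert this bound on crossings into a bound on conductance. Fix $\epsilon\in(0,1)$. Let $W_j$ consist of $m$ and those of its inner cells that satisfy $u(x)\ge(1-\epsilon)u(m)$. Let $\kappa_j$ be the total conductance of the edges leaving $W_j$.

By (4), an edge from $m$ to an excluded inner cell has conductance at most $1/(\epsilon u(m))$. Every other edge leaving $W_j$ joins an included inner cell $x$ to an outer cell $y$, and has conductance $F(x,y)/u(x)$. Thus

$$\kappa_j\,u(m)\le\frac4\epsilon+\frac{\Phi_j}{1-\epsilon}.$$

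Set $\hat\eta_j=(\ell_1+\ell_2+\sqrt K)/K$. Lemma 5 gives $u(m)\sim K$ and $F(m,m)\sim q_j^*K$. Since $K\hat\eta_j^{3/2}\ge K^{1/4}$, the additive constants are negligible, and (13) yields

$$\kappa_j\le\frac{1+o(1)}{1-\epsilon}\cdot\frac{2\hat\eta_j^{3/2}}{3\sqrt{q_j^*}}.$$

The boundaries of the sets $W_j$ share no edge, and every $p$-flow carries $B^{1/2}z_j(p)$ across the $j$-th boundary. By (6) and the Cauchy–Schwarz inequality, $\mathcal E\ge(1-o(1))\sum_j\gamma_j/\kappa_j$. The rings are disjoint, so $\mathbb ED\ge K\sum_j\hat\eta_j-M\sqrt K$. Proposition 1(a) now gives

$$R\ge(1-\epsilon-o(1))\sum_jG_j(\hat\eta_j)-O(\sqrt K).$$

Since $G_j(\hat\eta_j)\ge G_j(\eta_j)$ and $\epsilon$ is arbitrary, (9) follows. ∎

Theorem 2 locates the dominant cost in the first two steps away from a source. This is why the distances between sources do not appear in (9).

*Remark 2:* Independent centered noise of bounded variance may be added to the reward of every step. Since $|\phi_\beta(Z)-\phi_\beta(Z')|\le\beta^{-1}\mathbb E|Z-Z'|$, this changes the regret by $O(\sqrt K)$. Theorem 2 is unaffected. So is Theorem 1, whose exponent is at least $2/3$ because $b\ge2a$.

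### C. Weights on Moves

Finally, we show that stationarity and reversibility do not explain the exponent $3/5$. Let $n_e\in\{1,2\}$ be the number of endpoints of $e$ outside $\mathcal S$, and define

$$\Gamma=\min_{q^*\text{-flows}}\ \sum_e\sqrt{n_e}\,|I_e|.$$

*Theorem 3:* Let Assumptions 1 and 2 hold. For every starting cell, the infimum of $R$ over reversible policies is asymptotic to $2\Gamma\sqrt{\phi^*K/N}$.

*Proof:* Take a minimizing flow $I$ and $\epsilon>0$, and set $c_e=(|I_e|+\epsilon)/\sqrt{N\phi^*Kn_e}$. Put loops only at the sources, with conductances chosen so that $\pi(m^j)=q_j^*$. Then $\pi(\mathcal X\setminus\mathcal S)=\sum_en_ec_e$. Lemma 3 and Proposition 1(c) give

$$R\le\big(2\Gamma+O(\epsilon)+o(1)\big)\sqrt{\phi^*K/N}.$$

Conversely, consider policies with $R=O(\sqrt K)$. Proposition 1(a) gives $\mathcal E=O(\sqrt K)$. Let $I$ attain (6), and call an edge *strong* if $c_e\ge K^{-3/4}$. On every other edge, $|I_e|^2\le\mathcal Ec_e\to0$.

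Let $E_0$ be the set of strong edges connected to $\mathcal S$ through strong edges. By (4) and Lemma 5, $u\sim K$ at their endpoints. Hence $\mathbb ED\ge(1-o(1))K\sum_{e\in E_0}n_ec_e$, and

$$R\ge(1-o(1))\sum_{e\in E_0}\Big(\phi^*Kn_ec_e+\frac{|I_e|^2}{Nc_e}\Big)\ge(2-o(1))\sqrt{\frac{\phi^*K}N}\sum_{e\in E_0}\sqrt{n_e}\,|I_e|.$$

At every cell, the net outflow of $I$ restricted to $E_0$ is within $o(1)$ of that of a $q^*$-flow. The errors sum to zero, so a flow of size $o(1)$ on a spanning tree removes them. The last sum is therefore at least $\Gamma-o(1)$. ∎

*Remark 3:* A small change to (1) already attains the order $\sqrt K$. Set $V=0$, and add $\log(q_j^*\sqrt K-4)$ to the score of the action that stays at $m^j$. Then $p=q^*$, and every edge has normalized conductance $K^{-1/2}$. Proposition 1(c) gives $R=O(\sqrt K)$. Thus $M$ features of the stay action achieve a rate that no collection of destination signals can reach.

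## V. Numerical Example

In this section we evaluate the formulas above; no simulation is involved. Let the rewards $v^j$ be independent $\mathcal N(\mu,\nu^2)$ variables, and let $\chi$ be $\beta^{-1}$ times the standard normal density at its $\beta$-quantile. Then $q_j^*=1/M$ and $\phi^*=\mu-\chi\nu/\sqrt M$. On vectors $(t,\xi)$ with $\sum_j\xi_j=0$, the Hessian form of $-H$ at the optimum is $(\chi\sqrt M/\nu)(t^2+\nu^2|\xi|^2)$. Assumption 2 therefore holds whenever $\phi^*>0$, and $\gamma_j=\chi\nu(M-1)M^{-5/2}$.

We place two sources at $(9,3)$ and $(3,9)$, as in [1]. We choose $\mathcal X=\{1,\dots,11\}^2$, $x_0=(6,6)$, $\mu=3$, $\nu=1$, $\beta=0.05$ and $N=1$. For two sources at distance $d$, an optimal flow follows a shortest path, so $\Gamma=\sqrt{\gamma_1}\,(2+\sqrt2(d-2))$. The results, rounded, are as follows.

| Policy class | Least regret as $K\to\infty$ |
|---|---|
| Gaussian signals, $\sigma=2$ | $\asymp K^{0.93}$ |
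| Gaussian signals, $\sigma=1$ | $\asymp K^{0.84}$ |
| arbitrary signals | $\sim3.48\,K^{3/5}$ |
| reversible policies | $\sim24.2\,K^{1/2}$ |
| policies with a clock | $O(1)$ |

These are limits for a fixed workspace, and we do not claim uniformity in the layout. The leading terms in the third and fourth rows cross only near $K=3\times10^8$, so (9) should not be read as an estimate for moderate horizons.

## VI. Conclusions

For separated static sources with persistent, unobserved rewards and a nondegenerate optimal allocation, we determined the long-horizon CVaR loss of a shared signal-following policy. For distant isotropic Gaussian signals, the exponent is governed by the signal width. For arbitrary signals it equals $3/5$, and for general reversible policies it equals $1/2$. The lower bounds concern the best parameter in each class, so they apply to every method of learning that parameter. Whether policy gradient iterations find the optimal fields is not addressed here.

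## References

[1] W.-J. Ma, D. Dentcheva, and M. M. Zavlanos, "Risk-averse sensor planning using distributed policy gradient," in *American Control Conference*, 2017.

[2] P. Pennesi and I. C. Paschalidis, "A distributed actor-critic algorithm and applications to mobile sensor network coordination problems," *IEEE Transactions on Automatic Control*, vol. 55, no. 2, pp. 492–497, 2010.

[3] A. Tamar, Y. Glassner, and S. Mannor, "Optimizing the CVaR via sampling," in *AAAI*, 2015; arXiv:1404.3862.

[4] N. Bäuerle and J. Ott, "Markov decision processes with average-value-at-risk criteria," *Mathematical Methods of Operations Research*, vol. 74, pp. 361–379, 2011.

[5] M. Mutti, R. De Santi, P. De Bartolomeis, and M. Restelli, "Challenging common assumptions in convex reinforcement learning," in *NeurIPS*, 2022; arXiv:2202.01511.

[6] P. P. Santos, A. Sardinha, and F. S. Melo, "The number of trials matters in infinite-horizon general-utility Markov decision processes," in *ICML*, 2025; arXiv:2409.15128.

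[7] X. Duan and F. Bullo, "Markov chain-based stochastic strategies for robotic surveillance," arXiv:2008.09050, 2020.

[8] A. Ghosh, S. Boyd, and A. Saberi, "Minimizing effective resistance of a graph," *SIAM Review*, vol. 50, no. 1, pp. 37–66, 2008.

[9] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge Univ. Press, 2016, ch. 2.

[10] J. Beltrán and C. Landim, "Tunneling and metastability of continuous time Markov chains," *Journal of Statistical Physics*, vol. 140, pp. 1065–1114, 2010.

[11] R. Holley and D. Stroock, "Simulated annealing via Sobolev inequalities," *Communications in Mathematical Physics*, vol. 115, pp. 553–569, 1988.

[12] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *Journal of Banking & Finance*, vol. 26, no. 7, pp. 1443–1471, 2002.

[13] C. A. León and F. Perron, "Optimal Hoeffding bounds for discrete reversible Markov chains," *Annals of Applied Probability*, vol. 14, no. 2, pp. 958–970, 2004.
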